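\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\DeclareMathOperator{\dom}{Dom}
\DeclareMathOperator{\ran}{Ran}
\DeclareMathOperator{\graph}{Graph}
\DeclareMathOperator{\antigraph}{Antigraph}
\newcommand{\R}{\mathbf{R}}

\title{Short proofs of uniqueness for numbered limb systems and optimal transportation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives elementary proofs of two theorems of Ahmad, Kim and McCann.

The first says that a numbered limb system with measurable limbs carries at most
one measure with prescribed marginals, provided the mass or the number of limbs is
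finite. We observe that the discrepancy between two such measures cannot decrease
from one limb to the next. Since it tends to zero, it vanishes. The second says that
for a subtwisted cost and an absolutely continuous source, the optimal measure is
unique and lies on two limbs. We obtain the limbs by separating the destinations
which have several suppliers from those which do not. No dual potentials are needed,
and one of the original hypotheses on the cost can be dropped.
\end{abstract}

\section{Introduction}

Regard the rows and columns of a matrix as the vertices of a bipartite graph, and
its entries as weights on the edges. Two different matrices with the same row and
column sums cannot be supported on the same forest. Indeed, choose a root in each
tree. A disagreement on one edge must be compensated on the adjacent edges further
from the root, then on the edges beyond those, and so on, until no edges are left.
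Our purpose is to show that this argument applies to measures almost unchanged.

The question for measures goes back to Birkhoff \cite[Problem 111]{Birkhoff48}, who
asked for the extreme points among doubly stochastic measures. Douglas
\cite{Douglas64} and Lindenstrauss \cite{Lindenstrauss65} gave a functional analytic
answer. Bene\v{s} and \v{S}t\v{e}p\'an \cite{BenesStepan87} showed that extremal
measures live on acyclic sets. Hestir and Williams \cite{HestirWilliams95} arranged
such sets into \emph{numbered limb systems}, which are rooted forests with the edges
sorted by distance from the roots, and proved that Borel limbs imply extremality.
Ahmad, Kim and McCann \cite[Theorem 3.2]{AKM} proved the underlying uniqueness
statement for $\sigma$-finite marginals on more general spaces, with a weaker
measurability assumption. From it they deduced uniqueness of optimal transportation
under the \emph{subtwist} condition \cite[Theorem 4.1]{AKM}, a result which
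originates with Chiappori, McCann and Nesheim \cite{CMN}. Each of these two
statements is called the main theorem in \cite{AKM}, so we prove both.

Other uniqueness criteria are due to Bianchini and Caravenna \cite{BC}, Moameni
\cite{Moameni16}, McCann and Rifford \cite{McCannRifford}, and Moameni and Rifford
\cite{MoameniRifford}. The shortest earlier argument we know uses a Lyapunov function,
as in \cite{Moameni16}; Moameni and Temgoua \cite[\S 3.1]{MT} give a recent account.
There the difference of two probability measures on a graph and an antigraph is
expressed through push-forwards of a signed measure by Borel maps. The variation of
this signed measure is shown to be invariant under the composition of the maps, and
a bounded function which increases along orbits is then integrated against it. To
reach the theorem of \cite{AKM} in this way one must also construct measurable maps
and a measurable Lyapunov function, and treat infinite measures separately.

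Our proof shares one principle with that argument: projecting two measures cannot
increase their discrepancy. But we apply it to sets, one limb at a time, through the
single identity (\ref{balance}). Uniqueness then requires no measurable maps,
representation formula, invariant measure or Lyapunov function, nor the truncation
used in \cite{AKM}. The cases of finite mass and of finitely many limbs are settled
together, and the only tool is inner regularity.

For transportation, the proofs in \cite{AKM} and \cite{MT} start from a solution of
the Kantorovich dual problem and Rademacher's theorem. They select a preferred
destination for each source, and must then show that the selection is measurable, a
step for which \cite{AKM} refers to \cite{CMN}. We select nothing: one limb consists
of the pairs whose destination has more than one supplier, and the other of the
remaining pairs. Both are Borel by construction. Duality and Rademacher's theorem are
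replaced by a two-point exchange and Fubini's theorem. The antecedents of these steps
are described in Section \ref{S:transport}.

\section{Measurability comes from compactness}

Let $X$ and $Y$ be Borel subsets of complete separable metric spaces, and let
$\pi^X$ and $\pi^Y$ be the projections of $X \times Y$ onto its factors. Measures are
non-negative and Borel, and are extended to their completions. A measure
\emph{vanishes outside} a set if the complement of that set lies in a Borel null set.
The push-forward of $\eta$ by $f$ is $(f_\#\eta)[B] = \eta[f^{-1}(B)]$. Given
$\sigma$-finite measures $\mu$ on $X$ and $\nu$ on $Y$, we write $\Gamma(\mu,\nu)$ for
the set of measures $\gamma$ on $X\times Y$ with $\pi^X_\#\gamma=\mu$ and
$\pi^Y_\#\gamma=\nu$. These are $\sigma$-finite too.

We use \emph{inner regularity} in the following form: if $\gamma$ is a
$\sigma$-finite measure on $X \times Y$, then every $\gamma$-measurable set $A$
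contains a $\sigma$-compact set $L$ with $\gamma[A\setminus L]=0$. For finite measures
this is \cite[Theorem 17.11]{Kechris}, and the general case follows by cutting $A$
into pieces of finite measure. Recall that in metric spaces $\sigma$-compactness is
preserved by finite products, by continuous images, and by intersection with open or
closed sets.

For maps $f:\dom f\subset X\to Y$ and $g:\dom g\subset Y\to X$, put
\begin{align*}
\graph(f)&=\{(x,f(x)) \mid x\in\dom f\},\\
\antigraph(g)&=\{(g(y),y)\mid y\in\dom g\}.
\end{align*}
The following is a form of \cite[Lemma 2.1]{AKM}. It plays no part in proving
uniqueness, and serves only to write down the unique measure afterwards.

\begin{lemma}[Measures on $\sigma$-compact graphs]\label{L:graph}
Let $\gamma$ vanish outside a $\sigma$-compact set $L\subset\graph(f)$, and let
$\eta=\pi^X_\#\gamma$. Then $f$ is $\eta$-measurable and
$\gamma=(id_X\times f)_\#\eta$. The symmetric statement holds for antigraphs.
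\end{lemma}

\begin{proof}
The measure $\eta$ vanishes outside the $\sigma$-compact set $\pi^X(L)$. The
restriction of $f$ to this set is Borel, since the preimage of a closed set $F$ is the
$\sigma$-compact set $\pi^X(L\cap(X\times F))$. Finally,
$(id_X\times f)\circ\pi^X$ is the identity on $L$, so it pushes $\gamma$ forward to
itself.
\end{proof}

\section{Uniqueness and extremality on numbered limb systems}

We follow the definition in \cite{AKM}, which is adapted from
\cite{HestirWilliams95}. It imposes no measurability on the sets $I_k$ or the maps
$f_k$.

\begin{definition}[Numbered limb system]
Partition $X$ into sets $I_1,I_3,\ldots$ and $Y$ into sets $I_0,I_2,\ldots$, some of
which may be empty. For each $k\ge1$ let $f_k$ be a map with $\dom f_k\subset I_k$ and
$\ran f_k\subset I_{k-1}$. The $k$-th \emph{limb} is $K_k=\graph(f_k)$ for odd $k$ and
$K_k=\antigraph(f_k)$ for even $k$. The set $S=\bigcup_{k\ge1}K_k$ is called a
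\emph{numbered limb system}. It has at most $N$ limbs if $K_k$ is empty for all $k>N$.
\end{definition}

To treat both parities at once, set
\[
(\pi_k,\,m_k,\,F_k)=
\begin{cases}
(\pi^X,\ \mu,\ id_X\times f_k) & k \text{ odd},\\
(\pi^Y,\ \nu,\ f_k\times id_Y) & k \text{ even}.
\end{cases}
\]
Thus $\pi_k$ maps $K_k$ injectively into $I_k$. A point of $K_j$ has one coordinate in
$I_j$ and the other in $I_{j-1}$. Hence the limbs are disjoint, and
\begin{equation}\label{neighbours}
S\cap\pi_k^{-1}(I_k)=K_k\cup K_{k+1}\qquad(k\ge1).
\end{equation}

\begin{theorem}[Marginals determine the measure on a limb system]\label{T:limb}
Let $\mu$ and $\nu$ be $\sigma$-finite measures on Borel subsets $X$ and $Y$ of
complete separable metric spaces. Let $S$ be a numbered limb system whose limbs are
$\gamma$-measurable whenever $\gamma\in\Gamma(\mu,\nu)$ vanishes outside $S$. Assume
that $\mu[X]<\infty$ or that $S$ has finitely many limbs. Then no two distinct
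measures in $\Gamma(\mu,\nu)$ vanish outside $S$. If $\gamma\in\Gamma(\mu,\nu)$ does
vanish outside $S$, then $\gamma=\sum_{k\ge1}\gamma_k$, where
\begin{equation}\label{representation}
\gamma_k=(F_k)_\#\eta_k,\qquad
\eta_k=\big(m_k-(\pi_k)_\#\gamma_{k+1}\big)\big|_{\dom f_k},
\end{equation}
and $f_k$ is $\eta_k$-measurable. When there are at most $N$ limbs, $\gamma_k=0$ for
$k>N$, so that (\ref{representation}) yields $\gamma_N,\ldots,\gamma_1$ in turn.
\end{theorem}

\begin{proof}
\emph{Uniqueness.} Let $\gamma,\bar\gamma\in\Gamma(\mu,\nu)$ vanish outside $S$. So
does their average $\omega$, for which the limbs are therefore measurable. Define the
discrepancy on the $k$-th limb by
\[
d_k=\sup\big\{\,|\gamma[A]-\bar\gamma[A]| \;:\;
A\subset K_k \text{ is $\omega$-measurable},\ \omega[A]<\infty\big\}.
\]
The supremum is unchanged if we admit only compact $A$ with $m_k[\pi_k(A)]<\infty$.
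(Intersect $A$ with $\pi_k^{-1}(B_n)$, where the $B_n$ are Borel sets of finite
$m_k$-measure increasing to the whole space, and use inner regularity.)

For such an $A$, the cylinder $C=\pi_k^{-1}(\pi_k(A))$ is closed. By
(\ref{neighbours}) and the injectivity of $\pi_k$ on $K_k$, it meets $S$ in the
disjoint union of $A$ and $A'=C\cap K_{k+1}$. Consequently
\begin{equation}\label{balance}
\gamma[A]+\gamma[A']=m_k[\pi_k(A)]=\bar\gamma[A]+\bar\gamma[A'].
\end{equation}
All terms are finite, so
$|\gamma[A]-\bar\gamma[A]|=|\gamma[A']-\bar\gamma[A']|\le d_{k+1}$. This proves
\[
d_1\le d_2\le d_3\le\cdots .
\]
On the other hand $d_k\le2\omega[K_k]\to0$, because the limbs are disjoint and either
$\omega$ is finite or the limbs are eventually empty. So every $d_k$ is zero. As
$\omega$ is $\sigma$-finite, $\gamma$ and $\bar\gamma$ agree on each limb, and
$\gamma=\bar\gamma$.

\emph{Representation.} Let $\gamma_k$ be the restriction of $\gamma$ to $K_k$, so that
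$\gamma=\sum\gamma_k$, and put $\eta_k=(\pi_k)_\#\gamma_k$. By inner regularity
$\gamma_k$ vanishes outside a $\sigma$-compact set $L_k\subset K_k$. Lemma
\ref{L:graph} shows that $f_k$ is $\eta_k$-measurable and $\gamma_k=(F_k)_\#\eta_k$.
Moreover
\[
m_k-(\pi_k)_\#\gamma_{k+1}=\eta_k+\sum_{j\ne k,\,k+1}(\pi_k)_\#\gamma_j,
\]
the subtraction being unambiguous since $m_k$ is $\sigma$-finite. Here $\eta_k$
vanishes outside the $\sigma$-compact set $\pi_k(L_k)\subset\dom f_k$. The $j$-th
summand vanishes outside the $\sigma$-compact set $\pi_k(L_j)$, which misses
$\dom f_k$ by (\ref{neighbours}). So $\dom f_k$ is measurable for the displayed
measure, and restricting to it leaves exactly $\eta_k$.
\end{proof}

For infinitely many limbs, the argument in \cite{AKM} instead bounds the sum of the
discrepancies on the first $N$ limbs in terms of the marginals of the truncated
measures. Such a bound must contend with cancellation between consecutive limbs:
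weights $\pm\epsilon$ alternating along a path of $N$ edges have total variation
$N\epsilon$, while their two marginals together have total variation $2\epsilon$.
Comparing each limb only with its successor avoids this difficulty.

\begin{corollary}[Measurable limbs imply extremality]
Under the hypotheses of Theorem \ref{T:limb}, a measure $\gamma\in\Gamma(\mu,\nu)$
which vanishes outside $S$ is an extreme point of $\Gamma(\mu,\nu)$.
\end{corollary}

\begin{proof}
If $\gamma=(1-t)\gamma'+t\gamma''$ with $0<t<1$ and
$\gamma',\gamma''\in\Gamma(\mu,\nu)$, then $\gamma'$ and $\gamma''$ vanish outside $S$.
By the theorem they coincide.
\end{proof}

The sets $X$ and $Y$ are required to be Borel in \cite[Definition 3.1]{AKM}, and again
where the theorem is restated in \cite[Theorem 3.2]{McCannRifford}, although the word
is not repeated in \cite[Theorem 3.2]{AKM}. We used this requirement only for inner
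regularity. Our proof therefore applies to arbitrary subsets, provided $\mu$ and $\nu$
vanish outside $\sigma$-compact sets. Without some such assumption the statement is
false, even for one limb.

\begin{example}[Non-uniqueness between non-measurable spaces]
Let $\lambda$ be Lebesgue measure on $[0,1]$. Bernstein's construction partitions
$[0,1]$ into four sets $T_{ij}$, $i,j\in\{0,1\}$, each of outer measure one. Define
subsets of the plane by
\[
X=\bigcup_{i,j}T_{ij}\times\{i\},\qquad Y=\bigcup_{i,j}T_{ij}\times\{j\}.
\]
Matching first coordinates is a bijection from $X$ to $Y$, whose graph $S$ is closed
in $X\times Y$. The rule $B\cap T_{ij}\mapsto\lambda[B]$, for Borel $B$, defines a
probability measure on $T_{ij}$. Let $\gamma_{ij}$ be its push-forward by
$t\mapsto((t,i),(t,j))\in S$. For Borel $B\subset\R^2$, the first marginal of
$\gamma_{ij}$ gives $B\cap X$ the mass $\lambda[\{t\mid(t,i)\in B\}]$, which does not
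depend on $j$. Likewise the second marginal does not depend on $i$. So
$\frac12(\gamma_{00}+\gamma_{11})$ and $\frac12(\gamma_{01}+\gamma_{10})$ have the same
marginals and vanish outside $S$. They differ, since only the first charges the closed
set where $i=j$.
\end{example}

\section{Optimal transportation without potentials}\label{S:transport}

Given probability measures $\mu$ and $\nu$ and a cost $c$, the problem of Kantorovich
is to attain
\begin{equation}\label{MK}
\inf_{\gamma\in\Gamma(\mu,\nu)}\int_{X\times Y}c\,d\gamma .
\end{equation}
Now let $X$ be a second countable differentiable manifold. The cost is
\emph{subtwisted} \cite{CMN} if, whenever $y_1\ne y_2$, each critical point of
\[
h_{y_1,y_2}(x)=c(x,y_1)-c(x,y_2)
\]
is either its only global minimum point or its only global maximum point. Since global
extrema are critical points, this is the condition imposed in
\cite[Theorem 4.1]{AKM}. That theorem also assumes that $Y$ is a manifold, that $c$ is
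$C^1$ in both variables, and that $d_xc$ is bounded locally in $x$, uniformly in $y$.
We need only continuity of $c$ and $d_xc$ in place of these assumptions.

The proof has three steps. The first is the standard monotonicity of optimal supports
(see Gangbo and McCann \cite{GangboMcCann96}), needed here only for pairs of points.
The second adapts the classical proof, by restriction to lines, that monotone maps are
single-valued almost everywhere. That monotonicity can take the place of duality was
shown for twisted costs by Champion and De Pascale \cite{ChampionDePascale}; see also
Ghoussoub and Moameni \cite{GhoussoubMoameni}. The third step excludes a chain of four
pairs by two applications of monotonicity. McCann and Rifford
\cite[Lemma 2.1]{McCannRifford} exclude the same chain in this way for the quadratic
cost on a strictly convex hypersurface. They deduce uniqueness from a general theorem
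on lengths of chains, for compact manifolds with both marginals absolutely continuous.
Here the two limbs are read off directly.

\begin{theorem}[Subtwisted costs have unique optimizers]
Let $X$ be a second countable $C^1$ manifold and $Y$ a complete separable metric
space, with probability measures $\mu$ and $\nu$ respectively. Suppose $\mu$ is
absolutely continuous in each chart. Let $c$ be a bounded, continuous, subtwisted cost
whose derivative $d_xc$ exists and is continuous on $X\times Y$. Then exactly one
measure attains (\ref{MK}), and it vanishes outside a numbered limb system with at most
two limbs, both of them Borel.
\end{theorem}

\begin{proof}
The set $\Gamma(\mu,\nu)$ is non-empty, tight and weakly closed, hence weakly compact
by Prokhorov's theorem. As $c$ is bounded and continuous, a minimizer exists. It
suffices to show that each minimizer $\gamma$ vanishes outside some system of two Borel
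limbs. For the average of two minimizers is a minimizer, both vanish outside the system
obtained for this average, and Theorem \ref{T:limb} makes them equal.

Fix a minimizer $\gamma$ and a $\sigma$-compact subset $Z$ of its support with
$\gamma[Z]=1$. Say that $x$ \emph{supplies} $y$ if $(x,y)\in Z$.

\smallskip
\emph{Step 1. If $x_1$ supplies $y_1$ and $x_2$ supplies $y_2$, then}
\begin{equation}\label{monotone}
h_{y_1,y_2}(x_1)\le h_{y_1,y_2}(x_2).
\end{equation}
Otherwise the points $(x_i,y_i)$ have open neighbourhoods $O_i$ such that
\[
c(u_1,v_2)+c(u_2,v_1)<c(u_1,v_1)+c(u_2,v_2)\quad\text{whenever }(u_i,v_i)\in O_i .
\]
Both have positive mass. Let $\alpha_i=\gamma|_{O_i}/\gamma[O_i]$, with marginals
$\mu_i$ and $\nu_i$. For small $\epsilon>0$ the measure
$\gamma+\epsilon(\mu_1\otimes\nu_2+\mu_2\otimes\nu_1-\alpha_1-\alpha_2)$ belongs to
$\Gamma(\mu,\nu)$. Integrating the last inequality against $\alpha_1\otimes\alpha_2$
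shows that it costs less than $\gamma$, a contradiction.

\smallskip
\emph{Step 2. There is a Borel set $E$ with $\mu[E]=0$ such that, if $x\notin E$
supplies both $y_1$ and $y_2$, then $x$ is a critical point of $h_{y_1,y_2}$.}
Let $E$ be the projection to $X$ of the $\sigma$-compact set
\[
W=\{(x,y_1,y_2)\mid (x,y_1),(x,y_2)\in Z,\ dh_{y_1,y_2}(x)\ne0\}.
\]
By continuity of $d_xc$, each point of $W$ has an open neighbourhood
$Q=U\times V_1\times V_2$, with $U$ a coordinate ball, on which
$\partial_e h_{v_1,v_2}(u)<0$ for some fixed vector $e$. Suppose $W\cap Q$ contained
both $(u,v_1,v_2)$ and $(u+te,v_1',v_2')$ with $t>0$. Then $u$ supplies $v_1$ and
$u+te$ supplies $v_2'$, yet $h_{v_1,v_2'}(u)>h_{v_1,v_2'}(u+te)$, contrary to
(\ref{monotone}). So the projection of $W\cap Q$ to $U$ meets each line parallel to $e$
at most once. Being $\sigma$-compact, it is Lebesgue null by Fubini's theorem, and
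hence $\mu$-null. Countably many of the sets $Q$ cover $W$, so $\mu[E]=0$.

\smallskip
\emph{Step 3. The two limbs.} Let $I_0$ be the set of points of $Y$ with at least two
suppliers. It is $\sigma$-compact, being a projection of
$\{(x,x',y)\mid(x,y),(x',y)\in Z,\ x\ne x'\}$. Put $I_1=X$ and $I_2=Y\setminus I_0$.
The set $S=Z\setminus(E\times Y)$ has full mass, and is the union of the Borel sets
\[
K_1=S\cap(X\times I_0),\qquad K_2=S\cap(X\times I_2).
\]
By the definition of $I_2$, the set $K_2$ is the antigraph of a map from part of $I_2$
into $I_1$. To see that $K_1$ is the graph of a map from part of $I_1$ into $I_0$,
suppose it contains $(x,y_1)$ and $(x,y_2)$ with $y_1\ne y_2$. By Step 2, $x$ is a
critical point of $h=h_{y_1,y_2}$. Each $y_i$ has a supplier $x_i\ne x$, and two
applications of (\ref{monotone}) give
\[
h(x_1)\le h(x)\le h(x_2).
\]
Thus $x$ is neither the only global minimum point of $h$ nor its only global maximum
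point. This contradicts the subtwist condition, so $S$ is a numbered limb system with
limbs $K_1$ and $K_2$.
\end{proof}

As an illustration, take the students and schools around a circular lake considered in
\cite{AKM}, where $c(\theta,\phi)=1-\cos(\theta-\phi)$. For distinct points
$\phi_1,\phi_2$ of the circle, $h_{\phi_1,\phi_2}$ is a non-zero sinusoid, so the cost
is subtwisted. The set $I_2$ consists of the schools which draw their students from at
most one address. Formula (\ref{representation}) fills these schools first. By Step 3,
the students who remain at almost any given address then all attend the same school.

\end{document}
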